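# A Sharp Threshold for Subspace Clustering using Ensembles of Data-Independent Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus methods for subspace clustering combine many weak partitions of the data. We determine how many are needed when the partitions are drawn independently of the data. Consider $N$ Gaussian points on a fixed number of $d$-dimensional subspaces, with isotropic noise of fixed power $\sigma^2$. Let $1-\Delta$ be the largest squared affinity between two of the subspaces, and suppose that $d\Delta\gg\log^4N$ and $N\Delta\gg d\log d$. For ensembles of $B$ partitions into $\bar K$ cells, exact clustering has a sharp threshold at

$$B\log\bar K=(1+\sigma^2)\sqrt{2d\log N/\Delta}.$$

Below it, every ensemble and every consensus function fails on every arrangement of subspaces, once the arrangement is rotated uniformly at random. Above it, with $\bar K$ a large enough constant, a polynomial-time algorithm succeeds on every arrangement using only the co-association matrix. We also show that on noiseless data, ensemble $K$-subspaces without iterations does no better than chance when $B\log^2\bar K=o(d)$.

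## I. Introduction

The union of subspaces model describes data whose clusters each lie near a linear subspace, and subspace clustering is the task of recovering those clusters. Lipor, Hong, Tan and Balzano [1] approached it through *evidence accumulation* [2]. Their ensemble $K$-subspaces algorithm (EKSS) computes $B$ base clusterings, records how often each pair of points falls in the same cell, and clusters the resulting co-association matrix. Their guarantees concern EKSS-0, in which a base clustering assigns each point to the nearest of $\bar K$ random subspaces. Thus partitions chosen without looking at the data can jointly determine every label.

This raises three questions. How large must such an ensemble be? Which random partitions are best? Is anything lost by keeping only the co-association counts? The analysis in [1] ties $B$ to an unknown function and gives no lower bounds.

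We answer these questions for a fixed number of subspaces of equal, high dimension $d$, with Gaussian coefficients and noise. The relevant resource is $R=B\log\bar K$, the number of nats that the ensemble records about each point.

Our first contribution is a lower bound for arbitrary data-independent partitions. For any randomly rotated arrangement, the fraction of misclustered points is at least $e^{-(1+o(1))\mathcal E(R)}$, where

$$\mathcal E(R)=\frac{R^2\Delta}{2(1+\sigma^2)^2d}.\tag{1}$$

This holds when $N\ge d$ and $d\Delta\gg\log^4N$, as long as $\mathcal E(R)$ diverges and stays a constant factor below $\log N$. The principal angles and the ambient dimension are otherwise unrestricted.

Our second contribution is an evidence accumulation algorithm that comes within any fixed factor of this exponent when $N\Delta\gg d\log d$. It needs no separate condition on the affinity, which may tend to one. Together the two results give the threshold in the abstract. Our third contribution shows that EKSS-0 is far from this threshold, because its base clusterings are independent and do not distinguish $x$ from $-x$.

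Section II states the model and reviews earlier work. Section III gives the algorithm, Section IV the guarantees, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation & Related Work

Fix $K\ge2$ and $\sigma\ge0$. Let $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^D$ be $d$-dimensional subspaces with orthonormal bases $U_k$. The data are

$$x_i=U_{k_i}a_i+e_i,\qquad a_i\sim\mathcal N(0,I_d/d),\quad e_i\sim\mathcal N(0,\sigma^2I_D/D),\quad i\in[N],\tag{2}$$

where the labels $k_i$ are uniform on $[K]$ and all variables are independent. For $\sigma=0$, normalizing the points gives the usual semi-random model, and our results apply to it as well. Put

$$\operatorname{aff}(\mathcal S_k,\mathcal S_l)=\|U_k^TU_l\|_F/\sqrt d,\qquad \Delta=1-\max_{k\ne l}\operatorname{aff}^2(\mathcal S_k,\mathcal S_l).$$

The clustering error $\mathrm{err}$ is the fraction of wrong labels, minimized over permutations of $[K]$.

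All limits are as $d\to\infty$, with $D$, $N$ and the subspaces depending on $d$. We write $a\gg b$ for $a/b\to\infty$, and "w.h.p." for "with probability tending to one". Logarithms are natural, and $\|M\|$ is the operator norm of a matrix $M$.

**Definition 1 (Oblivious ensemble).** An oblivious ensemble is a random tuple $h=(h_1,\dots,h_B)$ of Borel maps $\mathbb R^D\to[\bar K]$, independent of the subspaces, labels and data. Its *evidence* is $B\log\bar K$. A *consensus function* is any rule, possibly randomized, that estimates the labels from $h(x_1),\dots,h(x_N)$.

The maps $h_b$ may depend on one another. Taking $B=1$ covers every data-independent quantizer.

### A. Subspace Clustering

Sparse [3] and thresholding-based [4] subspace clustering have guarantees for intersecting subspaces when the affinity decays logarithmically in $N$. Wang, Liu, So and Balzano [5] reach constant affinity, at most $1/2$, using $K$-subspaces with a spectral initialization. Liu, Wang and Balzano [6] bound the error of global minimizers of the $K$-subspaces cost. These results use the full data.

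Guarantees after random projection are proved in [7], [8] and [1, Theorem 8]. They keep at least order $d$ real numbers per point. Chen and Yang [9] cluster two-component location mixtures from one bit per coordinate.

### B. Consensus Clustering

Evidence accumulation is due to Fred and Jain [2]. The analysis of EKSS-0 in [1] shows that each co-association entry concentrates around a function of an absolute inner product, and then follows [4]. We do not require individual entries to be informative. Our base partitions are the Gaussian rounding of Frieze and Jerrum [10]. Our consensus step follows the familiar pattern of spectral initialization [11] and refinement [12].

### C. Sampling the Sphere by Subspaces

The closest work on limits concerns the vector-in-subspace problem. One party holds a vector, the other holds a subspace, and they must decide whether the vector lies in the subspace or in its complement. Raz [13] solved this with $O(\sqrt D)$ bits by naming the best-aligned vector in an exponentially long random list. This is the origin of the square root in our threshold. Explicit error bounds for such a protocol appear in [14].

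Following Klartag and Regev [15] and Grupel [16], Wang [17] proved that order $\sqrt D$ is necessary for constant error, even with interaction. These results treat orthogonal pairs and do not identify the optimal error exponent. We borrow the harmonic analysis of hyperplane sections from [15] and a sampling idea from [13]. The main new step is an interpolation over the principal angles, in the spirit of the Lindeberg and Slepian methods.

## III. Oriented Evidence Accumulation

Our algorithm, OEA, modifies EKSS-0 in two ways. The candidates are vectors, compared by signed inner products. The co-association matrix is then transformed by a quadratic polynomial, in place of thresholding.

**Algorithm 1 (OEA).** *Input:* $x_1,\dots,x_N$, $K$, $\bar K$, $B$.

1. Draw independent $g_{b,c}\sim\mathcal N(0,I_D)$ for $b\in[B]$, $c\in[\bar K]$. Set $h_b(x)=\arg\max_c\langle g_{b,c},x\rangle$.
2. Form $A_{ij}=\frac1B|\{b:h_b(x_i)=h_b(x_j)\}|$.
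3. Form $W_{ij}=B^2(\bar KA_{ij}-1)^2-B\big(\bar K(\bar K-2)A_{ij}+1\big)$.
4. Split $[N]$ into two halves. On each half, let $(V,\Lambda)$ be the top $K$ eigenpairs of its block of $W$. Cluster the rows of $V\Lambda^{1/2}$ with a constant-factor approximation to $K$-means [18].
5. Match the clusters of the two halves by nearest centroids. Give each point the label of the nearest centroid from the other half.

Distances in step 5 are those of the kernel $W$. To see that $W$ is a kernel, let $\mathbf e_c$ be the standard basis of $\mathbb R^{\bar K}$ and set $z_b(x)=\sqrt{\bar K}(\mathbf e_{h_b(x)}-\mathbf 1/\bar K)$. Stack these blocks into $z(x)$, and let $\Phi(x)$ be $z(x)z(x)^T$ with its $B$ diagonal blocks set to zero. Since

$$\langle z_b(x),z_b(y)\rangle=\bar K\,1\{h_b(x)=h_b(y)\}-1,$$

we have $W_{ij}=\langle\Phi(x_i),\Phi(x_j)\rangle$. The algorithm therefore uses correlations between *different* base clusterings.

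### A. Computational Complexity

Steps 1–3 cost $O(NDB\bar K+N^2B)$ operations. Steps 4 and 5 take time polynomial in $N$. After step 2, only $A$ is used.

### B. Parameter Selection

The number of cells enters through

$$\kappa=\frac{\bar K}{\bar K-1}\Big(\mathbb E\max_{c\le\bar K}y_c\Big)^2,\qquad y\sim\mathcal N(0,I_{\bar K}).$$

We will show that OEA achieves the exponent $\mathcal E(\kappa B/2)$. We have $\kappa=2/\pi$ for $\bar K=2$, and $\kappa\sim2\log\bar K$ as $\bar K\to\infty$. A large constant $\bar K$ therefore uses almost all of the evidence.

## IV. Recovery Guarantees

### A. Limits for Oblivious Ensembles

A partition tailored to the true subspaces could reveal the labels directly. To exclude this, we apply one Haar-random orthogonal map to the whole arrangement, and call the result *randomly oriented*. All principal angles are preserved. If the law of the ensemble is orthogonally invariant, as for EKSS-0 and OEA, this rotation is unnecessary.

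**Theorem 1 (Lower bound for every ensemble).** *Consider model (2) with any randomly oriented arrangement such that $N\ge d$ and $d\Delta\gg\log^4N$. Suppose that $\mathcal E(R)\to\infty$ and $\limsup\mathcal E(R)/\log N<1$. Then for every oblivious ensemble with evidence at most $R$, every consensus function, and every fixed $\epsilon>0$, w.h.p.*

$$\mathrm{err}\ge e^{-(1+\epsilon)\mathcal E(R)}.$$

*This holds even if the consensus function is given $h$ and the rotated subspaces.*

The main work is the following geometric statement. For a function $f_m$ on $\mathbb S^{D-1}$, let $F_m(\mathcal S)$ be its average over the unit sphere of a subspace $\mathcal S$.

**Proposition 1 (Overlap of two sections).** *Let $(\mathcal S_1,\mathcal S_2)$ be a randomly oriented pair of $d$-dimensional subspaces with squared affinity $1-\Delta$. Assume that $N\ge d$, $d\Delta\gg\log^4N$ and $1\ll R^2\Delta/(2d)\le\log N$. Let $Q$ be a probability vector, and let finitely many Borel functions satisfy*

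$$0\le f_m\le e^RQ(m),\qquad\sum_mf_m\le1,\qquad\sum_mF_m(\mathbb R^D)\ge c_0$$

*for a constant $c_0>0$. Then for every fixed $\epsilon>0$, w.h.p.*

$$\sum_m\min\{F_m(\mathcal S_1),F_m(\mathcal S_2)\}\ge\exp\Big(-(1+\epsilon)\frac{R^2\Delta}{2d}\Big)-\frac1N .$$

*The probability bound is uniform over the choice of $Q$ and the $f_m$.*

The proof starts from two equal subspaces and opens their principal angles one at a time. Each step is realized by cutting two $(d+1)$-dimensional subspaces with hyperplanes whose normals lie in their intersection. Opening an angle $\theta$ costs about $R^2\sin^2\theta/(2d^2)$ in the exponent, and these costs add up to $R^2\Delta/(2d)$.

### B. OEA Recovery Guarantees

The upper bound holds in a larger model, which allows unequal dimensions and anisotropic coefficients.

**Theorem 2 (Error of OEA).** *Fix $K,\bar K\ge2$. Let the labels be independent and uniform, and given the labels let $x_i\sim\mathcal N(0,\Sigma_{k_i})$ independently, where $\operatorname{tr}\Sigma_k=1$ and $\|\Sigma_k\|\le1/d$. Put $\delta=\min_{k\ne l}\|\Sigma_k-\Sigma_l\|_F$. If $1/\delta\ll B\ll d$ and $N\delta^2\gg\log B$, then for every fixed $\epsilon>0$, w.h.p. OEA satisfies*

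$$\mathrm{err}\le\exp\big(-(1-\epsilon)\kappa^2B^2\delta^2/16\big).$$

OEA is invariant to positive rescaling of the points. So model (2) is the case

$$\Sigma_k=\frac{U_kU_k^T/d+\sigma^2I/D}{1+\sigma^2},\qquad\delta^2=\frac{2\Delta}{(1+\sigma^2)^2d},$$

and the exponent equals $\mathcal E(\kappa B/2)$. Define

$$R^\star=(1+\sigma^2)\sqrt{2d\log N/\Delta},$$

so that $\mathcal E(R^\star)=\log N$.

**Theorem 3 (Sharp threshold for correct clustering).** *Consider model (2) with $d\Delta\gg\log^4N$ and $N\Delta\gg d\log d$. Fix $\epsilon\in(0,1)$.*

*(a) On every randomly oriented arrangement, every oblivious ensemble with evidence at most $(1-\epsilon)R^\star$ leaves at least $N^\epsilon$ points misclustered w.h.p., whatever the consensus function.*

*(b) There is a constant $\bar K=\bar K(\epsilon)$ such that, on every arrangement, OEA with $B=\lfloor(1+\epsilon)R^\star/\log\bar K\rfloor$ clusters all points correctly w.h.p.*

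*Proof.* For (a), apply Theorem 1 with $\mathcal E(R)=(1-\epsilon)^2\log N$. For (b), choose $\bar K$ with $(1+\epsilon)\kappa>2\log\bar K$. Since $R^\star\ll d$, Theorem 2 applies and gives $\mathrm{err}<1/N$. ∎

### C. Discussion of Results

In the regime of Theorem 3, the co-association matrix loses nothing to first order. OEA matches a consensus function that knows the partitions and the true subspaces.

The theorem also gives the affinity an exact meaning. Two subspaces with all principal angles equal to $\theta$ need the same evidence as two subspaces that share all but $d\sin^2\theta$ dimensions and are orthogonal in the rest. The ambient dimension plays no role.

For comparison, [1, Theorem 5] proves correct clustering of noiseless data when the affinity is at most $1/(15\log N)$ and each subspace carries more than $(24\pi)^{d-1}$ points. Theorem 3 allows noise and any fixed affinity below one with $N\gg d\log d$ points. On the other hand, our results are asymptotic, keep $K$ fixed, and say nothing about small $d$.

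### D. Additional Results

The next theorem shows that the orientation of the candidates matters. It covers EKSS-0 for every candidate dimension, and $\bar K$ may grow with $d$.

**Theorem 4 (EKSS-0 needs a much larger ensemble).** *Let $\sigma=0$ and $N\to\infty$, and normalize the points. Let $h_1,\dots,h_B$ be i.i.d. oblivious partitions of $\mathbb S^{D-1}$ into at most $\bar K$ cells, where $\bar K\ge2$ and $D>d$. Suppose that their law is orthogonally invariant and that $h_b(-x)=h_b(x)$. If $B\log^2\bar K=o(d)$, then on every arrangement, every consensus function has $\mathrm{err}\ge1-1/K-o(1)$ w.h.p.*

For fixed $\bar K$ and $\Delta$, EKSS-0 thus needs at least order $d$ base clusterings to beat chance. Under the conditions of Theorem 3, OEA is exact with order $\sqrt{d\log N}$.

Taking $\bar K=2$ in Theorem 2 gives a result on dimensionality reduction.

**Corollary 1 (One-bit measurements).** *In model (2), suppose that $d\Delta\gg\log N$ and $N\Delta\gg d\log d$. For fixed $\epsilon>0$, the signs of $\lceil(1+\epsilon)\pi R^\star\rceil=o(d)$ common Gaussian measurements of each point suffice for correct clustering w.h.p., in polynomial time.*

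With fewer than $d$ measurements, all the subspaces have the same image, and the geometric problem is ill-posed [7]. The images of the Gaussian distributions still differ, and this is enough.

## V. Conclusion

For a fixed number of high-dimensional subspaces with Gaussian data, we found the exact amount of evidence that data-independent base clusterings must supply, and showed that evidence accumulation attains it. The results are theoretical, and we report no experiments.

The lower bounds do not cover EKSS with $K$-subspaces iterations, whose partitions depend on the data. Other cases not treated here are a growing number of subspaces, a lower bound for unequal dimensions, and the range $d\Delta=O(\log^4N)$ of Theorem 1.

## Appendix: Proofs of Theoretical Results

Constants $c,C$ may depend on the parameters held fixed. We use the following tools. Here $f_j$ denotes the degree-$j$ spherical harmonic component of $f$.

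**(T1) Hypercontractivity.** Let $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$. On a sphere, $\|\sum_j\rho^jf_j\|_q\le\|f\|_p$ for $\rho\ge 0$ [19]. Hence, for $q\ge2$ and $0\le r\le1$,

$$\|f_j\|_q\le(q-1)^{j/2}\|f_j\|_2,\qquad\sum_jr^j\|f_j\|_2^2\le\|f\|_{1+r}^2 .$$

For isotropic Gaussian vectors $x,y$ with correlation $\rho$, we have $\|\mathbb E[f(x)\mid y]\|_q\le\|f(x)\|_p$ [20].

**(T2) Funk–Hecke and Laplace formulas** [21]. On $\mathbb S^{n-1}$, averaging over the points at inner product $t$ multiplies $f_j$ by $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,w)^j$. Here $w$ is one coordinate of a uniform point of $\mathbb S^{n-2}$.

**(T3) Gaussian quadratic forms.** For standard Gaussian $g\in\mathbb R^n$, symmetric $M$ and $2|\lambda|\|M\|<1$, diagonalization gives

$$\log\mathbb Ee^{\lambda(g^TMg-\operatorname{tr}M)}\le\frac{\lambda^2\|M\|_F^2}{1-2|\lambda|\|M\|}.$$

So the deviation is $O(\tau\|M\|_F+\tau^2\|M\|)$ outside probability $2e^{-\tau^2}$. By Jensen's inequality, the same bounds hold for a uniform point on the sphere of radius $\sqrt n$.

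We also use standard sub-Gaussian estimates, nets and Bernstein's inequality [22].

### A. Two Lemmas on Random Sections

A *$\theta$-pair* is a pair of unit vectors $(n_0,n_1)$ at angle $\theta\in(0,\pi/2]$.

**Lemma 1.** *Let $f\le e^\ell$ be a probability density on $\mathbb S^d$, where $\ell$ is an integer with $2\le\ell\le cd$. Let $1+\xi(n)$ be the average of $f$ over $\mathbb S^d\cap n^\perp$. For a uniform $\theta$-pair, put $X=\xi(n_0)$ and $Y=\xi(n_1)-\xi(n_0)$. Put $u=(\ell/d)\sin\theta$.*

*(a) We have $\|X\|_2\le C\ell/d$ and $\|Y\|_2\le2u(1+C\ell^{-1/2}+C\ell/d)$.*

*(b) Let $L$ be an integer with $4\le L<\ell$ and $L\ell\le cd$. There is an event $\mathcal G$, determined by the pair, with $\mathbb P(\mathcal G^c)\le4e^{-L}$, on which $|X|\le CL\ell/d$ and $|Y|\le CLu$. Moreover, $\|Y1_{\mathcal G}\|_4\le Cu$ and $\|Y1_{\mathcal G^c}\|_2\le Cue^{-L/4}$.*

*Proof.* By (T2), $\xi=\sum_{j\ge1}\xi_{2j}$, where $\xi_{2j}=P_{2j}(0)f_{2j}$ and

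$$|P_{2j}(0)|=\prod_{t=1}^j\frac{2t-1}{d+2t-2}\le(2j/d)^j.$$

We have $\|f\|_{1+r}^2\le e^{2r\ell}$. For $j\le\ell$, (T1) with $r=j/\ell$ gives $\|f_{2j}\|_2\le(e\ell/j)^j$, so

$$\|\xi_{2j}\|_2\le(2e\ell/d)^j.\tag{3}$$

For $j>\ell$, use $\|f\|_2^2\le e^\ell$ and the fact that $j|P_{2j}(0)|$ is nonincreasing when $d\ge4$. Together with (3), this gives

$$\sum_{j>J}j^2\|\xi_{2j}\|_2^2\le(C\ell/d)^{2J+2},\qquad0\le J<\ell.\tag{4}$$

The increments $Y_{2j}=\xi_{2j}(n_1)-\xi_{2j}(n_0)$ are mutually orthogonal by (T2). On each great circle, $\xi_{2j}$ is a trigonometric polynomial of degree at most $2j$. The $L^q$ Bernstein inequality for the derivative of such a polynomial gives

$$\|Y_{2j}\|_q\le2j\theta\|\xi_{2j}\|_q.\tag{5}$$

For the sharp constant, let $M=\int xx^Tf-I/(d+1)$. Then $f_2(x)=\frac{(d+1)(d+3)}2x^TMx$ and $\|f_2\|_2^2=\frac{(d+1)(d+3)}2\|M\|_F^2$. Apply Jensen's inequality under $f$, and then (T3) to the traceless matrix $M/\|M\|_F$. For $0<\lambda<1/2$ we get

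$$\lambda(d+1)\|M\|_F\le\ell+\frac{\lambda^2}{1-2\lambda}.$$

Optimizing gives $(d+1)\|M\|_F\le2\ell+2\sqrt\ell$. Since $P_2(0)=-1/d$ and $1-P_2(\cos\theta)=\frac{d+1}d\sin^2\theta$,

$$\|Y_2\|_2^2=2\big(1-P_2(\cos\theta)\big)\|\xi_2\|_2^2\le\frac{d+3}{d^3}(2\ell+2\sqrt\ell)^2\sin^2\theta.$$

With (4) and (5), this proves (a).

For (b), split $X$ and $Y$ into heads ($j\le L$) and tails ($j>L$). By (T1), (3) and (5), the heads have $L^q$ norms at most $Cq\ell/d$ and $Cqu$ for $2\le q\le L$. By (4), the tails have $L^2$ norms at most $e^{-L}\ell/d$ and $e^{-L}u$.

Let $\mathcal G$ be the event that each head is at most $e$ times its bound for $q=L$, and that the tails are at most $\ell/d$ and $u$, all in absolute value. Markov's inequality gives $\mathbb P(\mathcal G^c)\le4e^{-L}$. The remaining claims follow from the bound for $q=4$ and Hölder's inequality. ∎

**Lemma 2.** *Let $\varphi$ be a function of the $\theta$-pairs in a Euclidean space $V$, with $|\varphi|\le b$ and $\|\varphi\|_2\le v$. Let $H\subset V$ be a uniform subspace of a given dimension at least $2J$. With probability at least $1-2e^{-L}$, the averages of $\varphi$ over pairs in $H$ and over pairs in $V$ differ by at most $C(v\sqrt{L/J}+bL/J)$.*

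*Proof.* Draw $J$ independent uniform pairs in $V$, and extend their span uniformly to a subspace $H$ of the given dimension. By invariance, $H$ is uniform, and given $H$ each pair is uniform in $H$. The average over $H$ is therefore the conditional expectation of the empirical mean of $\varphi$. By Jensen's inequality, it satisfies the moment generating function bound behind Bernstein's inequality. ∎

### B. Proof of Proposition 1

**Smoothing.** Add $Q(m)/N$ to each $f_m$. This increases the sum of minima by exactly $1/N$. Now

$$Q(m)/N\le f_m\le2e^RQ(m),\qquad\sum_mf_m\le2.$$

So for every subspace $V$, the density $f_m/F_m(V)$ on its unit sphere is at most $e^\ell$, where $\ell=\lceil R+\log2N\rceil$. Set $L=\lceil8\log N\rceil$ and $\eta=L\ell/d$. The hypotheses give $R\ge\sqrt d\gg L$ and $(R/d)^2\le2\log N/(d\Delta)$. Hence $\ell\sim R$ and $\eta\to0$.

Fix $s\in(0,1)$ and let $\psi(p,q)=(p^{-s}+q^{-s})^{-1/s}$. This function is increasing and homogeneous of degree one. It lies between $2^{-1/s}\min(p,q)$ and $\min(p,q)$, and

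$$\psi_p=(\psi/p)^{1+s}\le1,\qquad0\le\psi_{pq}\le\frac{1+s}4\,\frac{\psi}{pq}.\tag{6}$$

Define $Z(\mathcal S,\mathcal S')=\sum_m\psi(F_m(\mathcal S),F_m(\mathcal S'))$, so that $Z\ge2^{-1/s}/N$.

Let $\theta_1\ge\dots\ge\theta_d$ be the principal angles of the given pair. Then $\sum_i\sin^2\theta_i=d\Delta$. Let $t$ of them be nonzero, so that $d+t\le D$. Let $\phi_i=\mathbb E[1/Z]$ for a randomly oriented pair of $d$-dimensional subspaces whose nonzero principal angles are $\theta_1,\dots,\theta_i$. We will bound $\phi_t$.

For $i=0$ the two subspaces coincide. Lemma 2 shows that $\sum_mF_m(\mathcal S)\ge c_0/2$ outside probability $2e^{-L}$. Therefore $\phi_0\le C$.

**Opening one angle.** Fix $1\le i\le t$. All $o(1)$ terms below are uniform in $i$. Let $(V,V')$ be a randomly oriented pair of $(d+1)$-dimensional subspaces with nonzero angles $\theta_1,\dots,\theta_{i-1}$. Such a pair exists because it spans $d+i\le D$ dimensions. The intersection $H=V\cap V'$ has dimension $d+2-i\ge2$.

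Draw a uniform $\theta_i$-pair $(n_0,n_1)$ in $H$. For $a,b\in\{0,1\}$, set $Z^{ab}=Z(V\cap n_a^\perp,V'\cap n_b^\perp)$. The two sections have nonzero angles $\theta_1,\dots,\theta_{i-1}$ if $a=b$, and the additional angle $\theta_i$ if $a\ne b$. Principal angles determine a pair of subspaces up to an orthogonal map, so

$$\phi_i-\phi_{i-1}=\tfrac12\mathbb E\Big[\frac1{Z^{01}}+\frac1{Z^{10}}-\frac1{Z^{00}}-\frac1{Z^{11}}\Big].\tag{7}$$

Write

$$p_m=F_m(V),\quad q_m=F_m(V'),\quad Z_+=Z(V,V'),\quad u=(\ell/d)\sin\theta_i .$$

Given $V$ alone, $H$ is a uniform subspace of $V$, and $(n_0,n_1)$ is a uniform pair in $V$. Apply Lemma 1 to $f_m/p_m$ to obtain $X_m$, $Y_m$ and $\mathcal G_m$. Let $\tilde X_m=X_m1_{\mathcal G_m}$ and $\tilde Y_m=Y_m1_{\mathcal G_m}$. Primes denote the same objects for $V'$. For $a,b\in[0,1]$, define

$$\tilde Z(a,b)=\sum_m\psi\big(p_m(1+\tilde X_m+a\tilde Y_m),\ q_m(1+\tilde X'_m+b\tilde Y'_m)\big).$$

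At each corner, (6) and the Cauchy–Schwarz inequality give $\mathbb E|Z^{ab}-\tilde Z(a,b)|\le Ce^{-L/2}$. Both quantities are at least $c/N$. Replacing $Z^{ab}$ by $\tilde Z(a,b)$ therefore changes each expectation in (7) by at most $CN^{-2}$. Also, $\tilde Z=(1+O(\eta))Z_+$ throughout the square. In particular,

$$\mathbb E[1/Z_+]\le(1+o(1))\phi_{i-1}+CN^{-2}.\tag{8}$$

After the replacement, the bracket in (7) equals

$$\int_0^1\!\!\int_0^1\Big(\frac{\partial_a\partial_b\tilde Z}{\tilde Z^2}-\frac{2\,\partial_a\tilde Z\,\partial_b\tilde Z}{\tilde Z^3}\Big)\,da\,db.$$

Let $w_m=\psi(p_m,q_m)/Z_+$, which is a probability vector. Let $v_m=p_m\psi_p(p_m,q_m)/Z_+\le w_m$, and define $v'_m$ symmetrically. By (6),

$$\frac{|\partial_a\partial_b\tilde Z|}{Z_+}\le\frac{1+s+O(\eta)}8\sum_mw_m(\tilde Y_m^2+\tilde Y_m'^2),\qquad\frac{\partial_a\tilde Z}{Z_+}=\sum_mv_m\tilde Y_m+O(\eta)\sum_mw_m|\tilde Y_m|.$$

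The same expansion holds for $\partial_b\tilde Z$. It follows that

$$\phi_i-\phi_{i-1}\le\mathbb E\frac{\Xi+\Xi'}{Z_+}+\frac C{N^2},\qquad\Xi=\frac{1+s+o(1)}{16}\sum_mw_m\tilde Y_m^2+C\Big(\sum_mv_m\tilde Y_m\Big)^2,\tag{9}$$

with $\Xi'$ defined symmetrically.

**Averaging over the intersection.** Given $(V,V')$, the weights are fixed and the pair is uniform in $H$. We first bound the average of $\Xi$ over all pairs in $V$, keeping these weights fixed.

By Lemma 1(a), $\|\tilde Y_m\|_2^2\le(4+o(1))u^2$. The sum $\sum_mv_mY_m$ is the increment associated with the density

$$1-\sum_mv_m+\sum_mv_mf_m/p_m .$$

This density is at most $1+2/Z_+\le CN$. So Lemma 1(a) bounds the $L^2$ norm of the sum by $C\sin\theta_i\log N/d=o(u)$. Truncation changes the norm by $o(u)$, by Lemma 1(b). Thus the average of $\Xi$ over pairs in $V$ is at most $(1+s+o(1))u^2/4$.

To pass from $V$ to $H$, condition on $V$ and apply Lemma 2 to each product $\tilde Y_m\tilde Y_{m'}$. These functions do not depend on $V'$. They are bounded by $CL^2u^2$ and have $L^2$ norm at most $Cu^2$. Outside an event $\mathcal B_{mm'}$ of conditional probability at most $2e^{-L}$, the two averages differ by at most $C\varepsilon_iu^2$, where

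$$\varepsilon_i=\sqrt{\frac L{d+2-i}}+\frac{L^3}{d+2-i}.$$

On $\mathcal B_{mm'}$ they differ by at most $CL^2u^2\le C$. Now $1/Z_+\le CN$ and $w_m\le CNp_m$, while the $p_m$ depend only on $V$ and sum to at most 2. The exceptional events therefore contribute at most $CN^3e^{-L}$ to (9).

The same argument applies to $\Xi'$. With (8), we obtain

$$\phi_i\le\phi_{i-1}\Big[1+\frac{\ell^2\sin^2\theta_i}{d^2}\Big(\frac{1+s}2+o(1)+C\varepsilon_i\Big)\Big]+\frac C{N^2}.$$

Here we also used $\varepsilon_iu^2\le CL^4/(d\Delta)=o(1)$.

**Summation.** The angles decrease with $i$ and the $\varepsilon_i$ increase. By Chebyshev's sum inequality,

$$\sum_{i=1}^d\varepsilon_i\sin^2\theta_i\le\Delta\sum_{i=1}^d\varepsilon_i\le C\Delta\big(\sqrt{Ld}+L^3\log d\big)=o(d\Delta).$$

Since $t\le N$, iteration gives $\phi_t\le C\exp\big((1+s+o(1))R^2\Delta/(2d)\big)$. By Markov's inequality, $Z\ge\exp(-(1+2s)R^2\Delta/(2d))$ w.h.p. Take $s\le\epsilon/2$, use $\psi\le\min$, and remove the added $1/N$. ∎

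### C. Proof of Theorem 1

Condition on $h$, which takes at most $e^R$ values $m$. Write a data point as $r\omega+e$, where $\omega$ is uniform on the unit sphere of its subspace and $r^2\sim\chi^2_d/d$. For every $\omega\in\mathbb S^{D-1}$, put $k_{m,r}(\omega)=\mathbb P_e(h(r\omega+e)=m)$.

Let $\nu=1/(1+\sigma^2)$, fix a small $\epsilon>0$, and put $R'=(1+2\epsilon)\nu R$. We construct functions $f_m\le\mathbb E_rk_{m,r}$ that satisfy the hypotheses of Proposition 1 with $R'$ in place of $R$. If $\sigma=0$, take $f_m=\mathbb E_rk_{m,r}$ and $Q$ uniform.

**Accounting for noise.** Suppose that $\sigma>0$, and fix $r\le1$. Let $\omega$ be uniform on $\mathbb S^{D-1}$, and let $\tilde r^2\sim\chi_D^2/D$ be independent of it. Then $y=r\tilde r\omega$ is an isotropic Gaussian vector, and its squared correlation with $y+e$ is at most $\nu$. Put

$$g_m(\omega)=\mathbb P(h(y+e)=m\mid\omega),\qquad Q_r(m)=\mathbb Eg_m,$$

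and ignore values with $Q_r(m)=0$. By (T1) and Jensen's inequality, $\|g_m\|_{1+\epsilon}\le Q_r(m)^{1/(1+\nu\epsilon)}$. With $\gamma=\nu\epsilon(1+\epsilon)/(1+\nu\epsilon)$, this gives

$$\sum_mQ_r(m)^{-\epsilon}\,\mathbb Eg_m^{1+\epsilon}\le\sum_mQ_r(m)^{1-\gamma}\le e^{\gamma R}.$$

Hence truncating each $g_m$ at $e^{R'}Q_r(m)$ removes total mass at most $e^{\gamma R-\epsilon R'}\le e^{-\epsilon^2\nu R}=o(1)$.

For fixed $\omega$, the laws of $r\omega+e$ and $r\tilde r\omega+e$ have total variation distance at most $1-c$. This holds because $\sqrt D|\tilde r-1|$ is bounded in probability, while the noise has standard deviation $\sigma/\sqrt D$ along $\omega$. Therefore $\sum_m\min(k_{m,r},g_m)\ge c$, and the functions

$$f_{m,r}=\min\{k_{m,r},\,g_m,\,e^{R'}Q_r(m)\}$$

have total mass at least $c/2$. Since $\mathbb P(r\le1)\ge1/2$, we may take $f_m=\mathbb E[f_{m,r}1\{r\le1\}]$ and $Q=\mathbb E[Q_r\mid r\le1]$.

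**From overlap to errors.** Let subspaces 1 and 2 attain the largest affinity. Let $\pi_0$ be the common mass of the laws of $h(x)$ in these two classes. For small $\epsilon$, Proposition 1 gives w.h.p.

$$\pi_0\ge e^{-(1+2\epsilon)^3\mathcal E(R)}-1/N,$$

and the first term is much larger than $1/N$.

Condition on $h$ and the subspaces, and split each of the two laws into the common part and a remainder. Call a point *ambiguous* if its label is 1 or 2 and its value $h(x_i)$ is drawn from the common part. The number of ambiguous points is binomial with mean $2N\pi_0/K\to\infty$.

Given the set of ambiguous points and all the values $h(x_i)$, the ambiguous labels are independent fair choices from $\{1,2\}$. For each of the $K!$ permutations, w.h.p. at least a third of them are estimated wrongly. So $\mathrm{err}\ge\pi_0/(2K)$ w.h.p. Since $\epsilon$ was arbitrarily small, the theorem follows. ∎

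### D. Proof of Theorem 2

Let $G_b$ have rows $g_{b,c}^T$, and stack these matrices into $G$. Given $G$, a point of class $k$ has $Gx\sim\mathcal N(0,\Gamma_k)$, where $\Gamma_k=G\Sigma_kG^T$. Let $C_k$ be the conditional mean of $\Phi(x)$ in this class.

Put $\Pi=I-\mathbf 1\mathbf 1^T/\bar K$. For symmetric $M$, let $\mathcal L(M)$ have zero diagonal blocks and off-diagonal blocks $\frac\kappa{\bar K-1}\Pi G_bMG_{b'}^T\Pi$. For a pair $k\ne l$, write

$$\Omega=\Sigma_k-\Sigma_l,\qquad\Theta=\mathcal L(\Omega),\qquad\tau=\kappa B\|\Omega\|_F\ \ge\ \tau_0=\kappa B\delta\to\infty.$$

Note that $\operatorname{tr}\Omega=0$, $\|\Omega\|\le1/d$ and $\|\Sigma_k\|_F^2\le1/d$. Hence $\tau^2=o(B)$ and $N\gg B$.

**Lemma 3 (Linearization).** *W.h.p. over $G$, the following hold for all $k\ne l$. We have $I/2\preceq\Gamma_k\preceq2I$, the conditional mean of $z$ in each class has norm at most one, and*

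$$\|C_k-\mathcal L(\Sigma_k)\|_F=o(1),\qquad\|\Theta\|_F\sim\tau,\qquad\langle C_k,\Theta\rangle=\kappa^2B^2\langle\Sigma_k,\Omega\rangle+o(\tau^2).$$

*Proof.* For a fixed unit vector $v$, (T3) gives $|v^T\Gamma_kv-1|\le1/4$ outside probability $2e^{-cd}$. A net of size $9^{B\bar K}$ proves the first claim.

View $z_b$ as a function of $y=G_bx$. For standard Gaussian $y$, symmetry gives $\mathbb Ez_b=0$ and $\mathbb Ez_by^T=\sqrt{\kappa/(\bar K-1)}\,\Pi$.

The $(b,b')$ block of $C_k$ is a bounded function of a $2\bar K\times2\bar K$ principal submatrix $\Gamma$ of $\Gamma_k$. This function is smooth near $I$ and vanishes at $I$. Differentiating the Gaussian density shows that its linear part is the corresponding block of $\mathcal L(\Sigma_k)$. By boundedness, the remainder is at most $C\|\Gamma-I\|^2$ for all $\Gamma$. The entries of $\Gamma_k-I$ have fourth moments $O(d^{-2})$, so

$$\mathbb E\|C_k-\mathcal L(\Sigma_k)\|_F^2\le CB^2/d^2=o(1).$$

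Likewise, the conditional mean of $z$ has expected squared norm at most $CB/d$.

Finally, $\langle\mathcal L(M),\mathcal L(M')\rangle$ is a sum over pairs of blocks, in which terms with disjoint indices are independent. Its mean is $\kappa^2B(B-1)\langle M,M'\rangle$, and its variance is at most $CB^3\|M\|_F^2\|M'\|_F^2$. Apply Chebyshev's inequality with $(M,M')=(\Omega,\Omega)$ and $(\Sigma_k,\Omega)$. ∎

**Lemma 4 (Concentration).** *Fix $G$ as in Lemma 3, and let $x$ have class $k$. Then $z$ has sub-Gaussian norm at most $C$. For every symmetric $M$ with zero diagonal blocks,*

$$\mathbb P\big(|\langle\Phi-C_k,M\rangle|>t\big)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$

*Proof.* Write $Gx=(\Gamma_k-I/2)^{1/2}g+g'/\sqrt2$ with independent standard Gaussians $g,g'$. Put $\bar z=\mathbb E[z\mid g]$ and $\tilde z=z-\bar z$. Gaussian smoothing makes $\bar z$ a smooth $C$-Lipschitz function of $g$. Given $g$, the blocks of $\tilde z$ are independent, centered and bounded. Both vectors are therefore sub-Gaussian.

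If $v$ is centered and sub-Gaussian, then for an independent standard Gaussian $\gamma$ and $|\lambda|\|M\|\le c$,

$$\mathbb Ee^{\lambda^2\|Mv\|^2}=\mathbb Ee^{\sqrt2\lambda\langle\gamma,Mv\rangle}\le\mathbb Ee^{C\lambda^2\|M\gamma\|^2}\le e^{C\lambda^2\|M\|_F^2}.\tag{10}$$

The final bound also holds for $\bar z$, whose mean has norm at most one. Now

$$\langle\Phi-C_k,M\rangle=\tilde z^TM\tilde z+2\bar z^TM\tilde z+(\bar z^TM\bar z-\mathbb E\bar z^TM\bar z).$$

For $|\lambda|\|M\|\le c$, each term has moment generating function at most $e^{C\lambda^2\|M\|_F^2}$:

- The first equals $4\mathbb E_J[\tilde z_J^TM\tilde z_{J^c}]$, where $J$ is a uniform set of blocks. Use Jensen's inequality, integrate over $\tilde z_J$ given $g$, and apply (10).
- For the second, integrate over $\tilde z$ given $g$ and apply (10).
- For the third, use the Maurey–Pisier inequality $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\pi^2\|\nabla F\|^2/8}$ [23]. Here $\|\nabla F\|\le C|\lambda|\|M\bar z\|$, so (10) applies again.

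Hölder's inequality and the Chernoff bound finish the proof. ∎

**Lemma 5 (Centroids).** *Let $\hat C_k$ be the averages of $\Phi$ over the clusters found in step 4 on one half. After relabeling, w.h.p. $\|\hat C_k-C_k\|_F=o(\tau_0)$ and $\|\hat C_k-C_k\|=o(1)$ for all $k$.*

*Proof.* Fix $G$ as in Lemma 3, and let the half contain $n$ points. Let $\mathbf F$ and $\mathbf C$ have the vectorized rows $\Phi(x_j)$ and $C_{k_j}$. The rows of $\mathbf F-\mathbf C$ are independent and have squared norm at most $CB^2$. By Lemma 4, their covariance has operator norm at most $C$. The matrix Chernoff inequality [24] gives

$$\mathbb E\|\mathbf F-\mathbf C\|^2\le C(n+B^2\log B)=o(n\tau_0^2).\tag{11}$$

The embedding in step 4 is isometric to the rows of the best rank-$K$ approximation $\mathbf F_K$ of $\mathbf F$. Since $\mathbf C$ has rank at most $K$, we have $\|\mathbf F_K-\mathbf C\|_F^2\le8K\|\mathbf F-\mathbf C\|^2$. The $K$-means centers $m_k$ and labels $\hat k_j$ therefore satisfy $\sum_j\|m_{\hat k_j}-C_{k_j}\|_F^2=o(n\tau_0^2)$ w.h.p.

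W.h.p. each class has at least $n/(2K)$ points, and the $C_k$ are at least $(1-o(1))\tau_0$ apart. So each $C_k$ has its own center within $o(\tau_0)$. After relabeling,

$$\sum_j\|C_{\hat k_j}-C_{k_j}\|_F^2=o(n\tau_0^2).\tag{12}$$

In particular, at most $\zeta n$ labels are wrong, for some deterministic $\zeta\to0$. Write $\Phi(x_j)-C_k=(\Phi(x_j)-C_{k_j})+(C_{k_j}-C_k)$ and average over cluster $k$. The Frobenius bound follows from (11), (12) and the Cauchy–Schwarz inequality.

For the operator norm, the sample second moment of $z$ in each true class is within $o(1)$ of its expectation, because $n\gg B$. A union bound over subsets and a net gives, w.h.p.,

$$\max_{|J|\le\zeta n}\Big\|\sum_{j\in J}z(x_j)z(x_j)^T\Big\|\le C\big(n\zeta\log(e/\zeta)+B\big)=o(n).$$

So the wrong labels change each average by $o(1)$. Deleting the diagonal blocks at most doubles an operator norm. ∎

**Lemma 6 (The test statistic).** *Let $G$ be random and let $x$ have class $k$. There is a standard Gaussian $\gamma\in\mathbb R^D$ such that, outside an event of probability $Ce^{-\tau^2}$,*

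$$\langle\Phi(x),\Theta\rangle=\kappa^2B^2\langle\Sigma_k,\Omega\rangle+\kappa B\,\gamma^T\Omega\gamma+o(\tau^2).$$

*Proof.* Put $u_b=G_b^Tz_b/\sqrt{\bar K-1}$, so that $\langle\Phi,\Theta\rangle=\kappa\sum_{b\ne b'}u_b^T\Omega u_{b'}$. Let $\omega=x/\|x\|$.

The label $h_b(x)$ depends only on $G_b\omega$, and $\|z_b\|^2=\bar K-1$. Given $x$, the $u_b$ are thus independent, and their components orthogonal to $\omega$ are standard Gaussian. Their components along $\omega$ are sub-Gaussian with mean $\sqrt\kappa$. By adding and subtracting an independent Gaussian along $\omega$, we can write $u_b=\beta_b\omega+\gamma_b$. Given $x$, the pairs $(\beta_b,\gamma_b)$ are i.i.d., $\gamma_b\sim\mathcal N(0,I_D)$, and $\beta_b$ is sub-Gaussian with mean $\sqrt\kappa$.

With $\beta=\sum_b\beta_b$ and $\gamma=\sum_b\gamma_b/\sqrt B$,

$$\sum_{b\ne b'}u_b^T\Omega u_{b'}=\beta^2\omega^T\Omega\omega+2\beta\sqrt B\,\omega^T\Omega\gamma+B\gamma^T\Omega\gamma-\sum_bu_b^T\Omega u_b.$$

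By sub-Gaussian concentration and (T3), the following hold outside probability $Ce^{-\tau^2}$:

$$\frac{\beta^2}{\|x\|^2}=\kappa B^2\big(1+O(\tau/\sqrt B)\big),$$

$$B^2x^T\Omega x=B^2\langle\Sigma_k,\Omega\rangle+O(\tau^2B/d),\qquad B^{3/2}x^T\Omega\gamma=O\big(\tau^2\sqrt{B/d}\big).$$

Also, $B^2|\langle\Sigma_k,\Omega\rangle|\le C\tau B/\sqrt d$. So the first two terms sum to $\kappa B^2\langle\Sigma_k,\Omega\rangle+o(\tau^2)$.

Given $x$, the variables $u_b^T\Omega u_b$ are independent. Since $\Omega$ is traceless, they have mean $O(1/d)$ and sub-exponential norm $O(\|\Omega\|_F)$. By Bernstein's inequality, their sum is $O(B/d+\tau^2/\sqrt B)=o(\tau^2)$ outside probability $2e^{-\tau^2}$. ∎

**Completion of the proof.** Work on the event that the conclusions of Lemmas 3 and 5 hold for $G$ and one half. A point $x$ in the other half is independent of this event. Suppose that it has class $k$ and is assigned to $l$. With $\hat\Theta=\hat C_k-\hat C_l$, we have $\langle\Phi-\hat C_k,\hat\Theta\rangle\le-\|\hat\Theta\|_F^2/2$. Hence

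$$\langle\Phi-C_k,\hat\Theta\rangle\le-(1/2-o(1))\tau^2.$$

Fix a small $\epsilon>0$. The matrix $\hat\Theta-\Theta$ has Frobenius norm $o(\tau)$ and operator norm $o(1)$. By Lemma 4, $|\langle\Phi-C_k,\hat\Theta-\Theta\rangle|\le\epsilon\tau^2/2$ outside conditional probability $e^{-\tau^2}$. Apart from this exception and that of Lemma 6, the wrong assignment forces

$$\kappa B\gamma^T\Omega\gamma\le-(1/2-\epsilon)\tau^2.$$

The matrix $\kappa B\Omega$ is traceless, with Frobenius norm $\tau$ and operator norm $o(1)$. By (T3) with $\lambda=-1/4$, this event has probability at most $\exp(-(1-5\epsilon)\tau^2/16)$.

Summing over points and pairs of classes, the expected number of errors on the good events is at most $CN\exp(-(1-5\epsilon)\tau_0^2/16)$. By Lemma 5, the two halves are matched correctly w.h.p. Markov's inequality completes the proof, since $\epsilon$ is arbitrary. ∎

### E. Proof of Theorem 4

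Let $\mu$ be the uniform measure on $\mathbb S^{D-1}$, and let $A_{b,c}$ be the cells of $h_b$. By invariance, cells of measure zero can be ignored. Define the probability vector $Q(m)=\prod_b\mu(A_{b,m_b})$, and let $p_k$ be the law of $h(x)$ in class $k$, given $h$.

Let $\rho$ be the inner product of two independent uniform unit vectors in $\mathcal S_k$. Independence of the $h_b$, invariance and (T2) give

$$1+\mathbb E\chi^2(p_k\|Q)=\mathbb E_\rho\Big(\sum_j\alpha_jP_j(\rho)\Big)^B,\qquad\alpha_j=\mathbb E\sum_c\frac{\|(1_{A_{1,c}})_j\|_2^2}{\mu(A_{1,c})}.$$

Here $\alpha_0=1$. The cells are symmetric, so $\alpha_j=0$ for odd $j$. For $0\le r\le1$, (T1) and concavity give

$$\Psi(r):=\sum_j\alpha_jr^j\le\mathbb E\sum_c\mu(A_{1,c})^{(1-r)/(1+r)}\le\bar K^{2r}.$$

Let $r_0=1/(2\log\bar K)$. For $r\le r_0$, the absence of a linear term gives $\Psi(r)\le1+(e-1)(r/r_0)^2$. For $r\ge r_0$, we have $\Psi(r)\le e^{(r/r_0)^2}$. In both cases $\Psi(r)\le\exp(7r^2\log^2\bar K)$.

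By (T2), $|P_j(\rho)|\le\mathbb E_w(\rho^2+(1-\rho^2)w^2)^{j/2}$, where $w$ is a coordinate on $\mathbb S^{D-2}$. A coordinate $v$ of a uniform point of $\mathbb S^{n-1}$ satisfies $\mathbb Ee^{\lambda v^2}\le(1-2\lambda/n)^{-1/2}$. Since $D-1\ge d$, Jensen's inequality yields

$$1+\mathbb E\chi^2(p_k\|Q)\le\mathbb E\exp\big(7B\log^2\bar K\,(\rho^2+w^2)\big)\le\Big(1-\frac{14B\log^2\bar K}d\Big)^{-1}=1+o(1).$$

So w.h.p. all $K$ laws are within $o(1)$ of $Q$ in total variation, and they have common mass $1-o(1)$. As in Appendix C, the labels of the points drawn from the common part are independent and uniform given the observations. Under each permutation, w.h.p. only a fraction $1/K+o(1)$ of them are estimated correctly. ∎
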